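\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Rc}{R_{\mathrm{cont}}}
\newcommand{\Rp}{R_{\mathrm{pure}}}

\title{Beyond the Margin Bound: Sharp and Polynomial-Time Certificates for Conformal Regret Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conformal regret sets of Zhao, Jiang, and Qi calibrate the SPO+ loss of a contextual linear program and then minimize worst-case regret over the calibrated set. Their main theorem bounds the resulting value $\Rc$ by $(\eta-2\Gamma)_+$, where $\eta$ is the calibrated threshold and $\Gamma$ is the predicted margin. Their exact method may generate exponentially many polyhedral pieces. We determine the sharp form of this certificate and show how to certify without enumeration. When the near-optimal vertices span dimension $k$, we prove
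\[
\Rc\le(\eta-2\Gamma)_+\min\Bigl\{1,\frac{k}{k+1}\Bigl(1+\frac{2\Gamma}{\eta}\Bigr)\Bigr\},
\]
with equality on a simplex for all parameter values. We also raise the lower bound from zero to one third of the nominal worst-case regret, which is again sharp. On any $d$-dimensional polytope, a polynomial-time algorithm returns a decision whose certificate obeys the new bound with $k=d$ and is within a factor $d$ of $\Rc$. The earlier bound has unbounded ratio already for $d=2$, and a factor $d^{1-\varepsilon}$ is impossible unless $\mathrm P=\mathrm{NP}$. On two-level polytopes, including assignment and unit-capacity flow polytopes, exact refinement is a compact linear program. Finally, a smaller conformal score retains finite-sample validity, never increases the certificate, and can reduce it by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A forecast that feeds an optimization model is more useful when it comes with a bound on the loss it can cause. In a contextual linear program (LP), that loss is regret: the realized cost of the chosen decision minus the best cost in hindsight. Conformal prediction can supply such a bound for any predictor, provided that calibration and test data are exchangeable.

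\citet{zjq} recently used the SPO+ loss of \citet{eg} as the conformal score. Let $\rho_\eta(x)$ be the worst-case regret of $x$ over the SPO+ level set with threshold $\eta$. Let $\Rp$ and $\Rc$ be its minima over the vertices and over the whole feasible polytope. Their main result, Theorem~4, states that
\begin{equation}
0\le\Rc\le\Rp\le\rho_\eta(\hat v)\le(\eta-2\Gamma)_+,
\label{eq:old}
\end{equation}
where $\hat v$ is the nominal decision and $\Gamma$ is the predicted gap to the second-best vertex. At the conformal threshold, these values bound the realized regret of the corresponding decisions with probability at least $1-\alpha$.

The chain \eqref{eq:old} gives the refined and nominal decisions the same explicit bound, so it neither guarantees a gain from refinement nor limits that gain. Moreover, the exact value $\Rc$ is computed from one polyhedral piece per near-optimal vertex, and there may be exponentially many such vertices. We therefore ask: \emph{What is the best certificate that refinement guarantees, and how closely can the optimal certificate be approached in polynomial time?}

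We answer with three groups of results.
\begin{itemize}
\item \textbf{A sharp two-sided certificate.}
We improve both ends of \eqref{eq:old}. If the near-optimal vertices span dimension $k$ and $\eta>2k\Gamma$, the upper bound on $\Rc$ falls to $\frac{k}{k+1}(\eta-4\Gamma^2/\eta)$. The lower bound rises to $\rho_\eta(\hat v)/3$. The upper bound, the condition on $\eta$, and the constant $1/3$ are all best possible (Theorem~\ref{thm:sharp}).

\item \textbf{Polynomial-time refinement and its limit.}
On a polytope of dimension $d$, we compute a decision and a certificate that meets the new bound with $k=d$ and is at most $d\Rc$ (Theorem~\ref{thm:poly}). The factor $d$ cannot be reduced to $d^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). On two-level polytopes we obtain a closed formula for $\rho_\eta$, and hence exact refinement in polynomial time (Theorem~\ref{thm:two}).

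\item \textbf{Validity at a smaller threshold.}
Calibrating the certificate itself gives a threshold that is no larger than the SPO+ threshold on every sample (Theorem~\ref{thm:valid}). The resulting certificate can be smaller than even the exact SPO+ value $\Rc$ by an arbitrarily large factor.
\end{itemize}

\section{Related Work}

\textbf{Conformal calibration for decisions.}
Conformal regions have been used as uncertainty sets for robust optimization by \citet{jc} and many others. The closest work is \citet{zjq}, whose polyhedral decomposition is our starting point. In a sequel, \citet{zjq2} extend the score to convex programs through reflected Fenchel--Young losses. They bound the robust value by $\eta$, characterize when refinement strictly helps, and quantify the gain under strong convexity. Their algorithm relies on a pricing problem that can be nonconvex. For an LP, their score with reflection parameter $\lambda$ is SPO+ with the prediction multiplied by $\lambda/2$, so our results cover it with $\lambda\Gamma$ in place of $2\Gamma$. Our recalibration step applies the nested-set view of conformal prediction \citep{gkr}.

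\medskip\noindent
\textbf{Minimax-regret optimization.}
With interval costs, evaluating the maximum regret of an LP solution is strongly NP-hard \citep{al}, and so is finding an optimal solution \citep{kz26}. The midpoint scenario gives a $2$-approximation \citep{kz06,conde}, and randomization gains at most a factor $2$ \citep{mjc}. Our lower bound adapts the idea behind these factor-$2$ results, which is to pair a worst scenario with an opposing one. SPO+ sets need not be convex or centrally symmetric, and the correct constant for them is $3$.

\medskip\noindent
\textbf{Convex and polyhedral geometry.}
The Minkowski--Radon inequality bounds the asymmetry of a $k$-dimensional convex body by $k$, and the associated center of a polytope can be found by linear programming \citep{bf,bk}. Lemma~\ref{lem:center} extends this inequality to allow a linear objective and a margin. Its first step, an application of Helly's theorem, is classical. Two-level polytopes are studied by \citet{gpt}. Finding the second-best vertex by optimizing over faces is a known device; see \citet{aadk}.

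\section{Problem Setup and Regret Scenarios}

\subsection{Contextual Linear Optimization and SPO+ Calibration}

We work in the setting of \citet{zjq}. The feasible set $\X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ is a polytope of dimension $d\ge1$ with vertex set $\V$. Coordinates that vanish on all of $\X$ are deleted. For a cost $c$, a fixed measurable rule selects an optimal vertex $x^*(c)$, and $\Reg(x,c):=c^\top(x-x^*(c))$. The prediction $\hat c$ is assumed to have a unique optimizer $\hat v$. Put
\[
D(x):=2\hat c^\top(x-\hat v)\ge0,
\qquad
2\Gamma:=\min_{v\in\V\setminus\{\hat v\}}D(v)>0.
\]

For a finite threshold $\eta\ge0$, the score and the worst-case regret are
\[
s_{\mathrm{SPO+}}(c,\hat c):=\max_{x\in\X}(c-2\hat c)^\top(x-x^*(c)),
\qquad
\rho_\eta(x):=\sup_{c:\,s_{\mathrm{SPO+}}(c,\hat c)\le\eta}\Reg(x,c).
\]
We write $\Rp:=\min_{\V}\rho_\eta$ and $\Rc:=\min_{\X}\rho_\eta$, and let $x^{\mathrm{cont}}$ attain $\Rc$. Given $N$ calibration observations, the conformal threshold $\eta_\alpha$ is the $\lceil(N+1)(1-\alpha)\rceil$-th smallest calibration score. We assume that this rank is at most $N$.

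\subsection{Scenario Representation}

A \emph{scenario} at level $\eta$ is a pair $(v,r)$, with $v\in\V$ and $r$ an affine function on $\X$, such that
\begin{equation}
r(v)=0,\qquad 0\le r(x)\le\eta+D(x)-D(v)\quad\text{for all }x\in\X.
\label{eq:scenario}
\end{equation}
With $r(x)=c^\top(x-v)$, these are the inequalities of the polyhedral piece indexed by $v$. \citet[Theorem~2 and Proposition~6]{zjq} prove that, for any rule $x^*$ as above,
\begin{equation}
\rho_\eta(x)=\max\{r(x):(v,r)\text{ is a scenario at level }\eta\}.
\label{eq:rep}
\end{equation}
Taking $x=\hat v$ in \eqref{eq:scenario} shows that every scenario has $D(v)\le\eta$. The representation is invariant under affine isomorphisms, so examples may be given without their slack variables.

\section{Sharp Certificates and Tractable Refinement}

We first find the best bound on $\Rc$ in terms of threshold, margin, and dimension. We then construct certificates directly from $(A,b)$, identify a class on which one of them is exact, and return to calibration. Proofs appear in the appendix.

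\subsection{The Sharp Margin Certificate}

For an integer $k\ge0$, define
\begin{equation}
\Psi_k(\eta,\Gamma):=(\eta-2\Gamma)_+\min\Bigl\{1,\frac{k}{k+1}\Bigl(1+\frac{2\Gamma}{\eta}\Bigr)\Bigr\},
\label{eq:psi}
\end{equation}
with $\Psi_k(0,\Gamma):=0$. The slack in the upper inequality of \eqref{eq:scenario} is a nonnegative affine function that equals $\eta$ at $v$. The bound \eqref{eq:old} discards this slack. The next lemma finds one decision that balances all such slacks against the increase in predicted cost.

\begin{lemma}[Centering with a margin]
\label{lem:center}
Let $K$ be a compact convex set of dimension $k\ge1$, let $\hat v\in K$, let $a$ be affine with $a(\hat v)=0$, and let $\gamma\in[0,1]$. There is a point $x\in K$ such that
\begin{equation}
1-q(x)+a(x)-a(y)\le\psi:=\min\Bigl\{1-\gamma,\ \frac{k}{k+1}(1-\gamma^2)\Bigr\}
\label{eq:center}
\end{equation}
for every $y\in K$ with $y=\hat v$ or $a(y)\ge\gamma$, and every affine $q$ with $q\ge0$ on $K$ and $q(y)=1$.
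\end{lemma}

The case $a=0$, $\gamma=0$ is the Minkowski--Radon inequality. The general case gives the upper bound in our main theorem.

\begin{theorem}[Sharp margin-certified refinement]
\label{thm:sharp}
Let $k\le d$ be the affine dimension of $\{\hat v\}\cup\{v\in\V:D(v)<\eta\}$. Then
\begin{equation}
\tfrac13\rho_\eta(\hat v)\le\Rc\le\Psi_k(\eta,\Gamma)\le\Psi_d(\eta,\Gamma)\le(\eta-2\Gamma)_+.
\label{eq:new}
\end{equation}
For every $k\ge1$ and $0<2\Gamma<\eta$, some instance on a $k$-dimensional simplex has $\Rc=\Psi_k(\eta,\Gamma)$. The constant $1/3$ cannot be increased, even for $d=2$.
\end{theorem}

For $k\ge1$, the bound $\Psi_k$ is strictly below $(\eta-2\Gamma)_+$ exactly when $\eta>2k\Gamma$. For instance, a single competing vertex gives $\Rc\le\eta/2-2\Gamma^2/\eta$ in any ambient dimension. The gain is at most a factor $(k+1)/k$, and sharpness shows that a larger gain requires information beyond $(k,\eta,\Gamma)$. We next extract such information from the constraints.

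\subsection{Certificates without Vertex Enumeration}

For each coordinate, let
\[
\delta_i:=\min\{D(y):y\in\X,\ y_i=0\},
\]
with $\delta_i=+\infty$ if this face is empty. The supports of distinct vertices are incomparable, because the columns of $A$ in the support of a vertex are linearly independent. Every vertex other than $\hat v$ therefore has a zero where $\hat v$ is positive, and
\begin{equation}
2\Gamma=\min\{\delta_i:\hat v_i>0\}.
\label{eq:gamma}
\end{equation}
Thus the margin can be computed efficiently even if $\hat v$ has exponentially many neighbors.

\paragraph{A conic certificate.}
Fix numbers $\ell_i>0$ such that every vertex has $v_i=0$ or $v_i\ge\ell_i$. For rational data, Cramer's rule supplies such numbers with polynomial bit length. Let
\[
Y_i:=\{y\in\X:y_i\ge\ell_i,\ D(y)\ge2\Gamma\},
\qquad
\mathcal P:=\{(i,y):y\in Y_i\}\cup\{(i,\hat v):\hat v_i>0\},
\]
and define
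\begin{equation}
B_\eta(x):=\max_{(i,y)\in\mathcal P}\Bigl\{\eta\Bigl(1-\frac{x_i}{y_i}\Bigr)+D(x)-D(y)\Bigr\}.
\label{eq:B}
\end{equation}
The expression in braces is affine in $x$ and, for $x\in\X$, concave in $y$.

\begin{proposition}[Conic certificate]
\label{prop:conic}
We have $\rho_\eta\le B_\eta$ on $\X$ and $\min_\X B_\eta\le\Psi_d(\eta,\Gamma)$. Moreover, $\min_\X B_\eta$ is the optimal value of
\begin{equation}
\begin{aligned}
\min_{x\in\X,\ t,\ s,\ \lambda\ge0}\quad&D(x)+t\\
\text{\rm s.t.}\quad
&\eta(1-x_i/\hat v_i)\le t,&&\hat v_i>0,\\
&\eta-2s_i+\max_{y\in Y_i}\{\lambda_iy_i-D(y)\}\le t,\qquad s_i^2\le\eta\lambda_ix_i,&&Y_i\ne\varnothing.
\end{aligned}
\label{eq:socp}
\end{equation}
\end{proposition}

Dualizing the inner LPs turns \eqref{eq:socp} into a second-order cone program of polynomial size with at most $n$ three-dimensional cones.

\paragraph{A linear certificate.}
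Put $\mu_i:=0$ if $\delta_i>\eta$, and otherwise
\[
\mu_i:=\max\{\mu\ge0:\mu y_i\le\eta-\delta_i+D(y)\text{ for all }y\in\X\}.
\]
Each $\mu_i$ is finite and, after dualizing the constraint, is the value of one LP. Let $T_\eta(x)$ be the sum of the $d$ largest numbers among $\mu_1x_1,\ldots,\mu_nx_n$. Since $T_\eta(x)=\min_t\{dt+\sum_i(\mu_ix_i-t)_+\}$, minimizing $T_\eta$ is also an LP.

\begin{proposition}[Linear certificate]
\label{prop:linear}
For every $x\in\X$,
\[
\max_i\mu_ix_i\le\rho_\eta(x)\le T_\eta(x)\le d\,\rho_\eta(x).
\]
\end{proposition}

The two propositions provide an absolute and a relative guarantee. Keeping the better of the two decisions gives both.

\begin{theorem}[Polynomial-time certified refinement]
\label{thm:poly}
Given rational $A,b,\hat c,\eta$, one can compute in polynomial time a decision $x^\sharp\in\X$ and a number $C$ such that
\begin{equation}
\rho_\eta(x^\sharp)\le C\le\min\{\Psi_d(\eta,\Gamma),\ d\,\Rc\}.
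\label{eq:poly}
\end{equation}
\end{theorem}

The running time does not depend on the number of near-optimal vertices. By comparison, the ratio $(\eta-2\Gamma)_+/\Rc$ is unbounded in dimension two (Section~\ref{sec:quad}). The factor $d$ is essentially optimal.

\begin{theorem}[Limit of efficient certification]
\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on every instance, a number $C$ with $\Rc\le C\le d^{1-\varepsilon}\Rc$. The same holds with $\Rp$ or $\rho_\eta(\hat v)$ in place of $\Rc$.
\end{theorem}

Theorem~\ref{thm:hard} concerns the value of the certificate. By Theorem~\ref{thm:sharp}, the nominal decision is always within a factor $3$ of optimal, although its worst-case regret is hard to estimate.

\subsection{Exact Refinement on Two-Level Polytopes}

Call the description of $\X$ \emph{two-level} if there are numbers $u_i>0$ with $v_i\in\{0,u_i\}$ for every vertex $v$ and every coordinate $i$, slack coordinates included. This covers every standard-form polytope with $0/1$ vertices. Examples are assignment, bipartite matching, fixed-cardinality selection, paths in acyclic networks, and unit-capacity flows with integer supplies.

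\begin{theorem}[Closed-form worst-case regret]
\label{thm:two}
Suppose the description is two-level, and let $\kappa_i:=\min\{D(y):y\in\X,\ y_i=u_i\}$. For every $x\in\X$,
\begin{equation}
\rho_\eta(x)=D(x)+\max_{1\le i\le n}\Bigl\{\eta\Bigl(1-\frac{x_i}{u_i}\Bigr)-\kappa_i\Bigr\}.
\label{eq:two}
\end{equation}
In particular, $B_\eta=\rho_\eta$ when $\ell_i=u_i$. Furthermore, $\Rp=\rho_\eta(\hat v)=(\eta-2\Gamma)_+$, and $\hat v$ is the only optimal vertex.
\end{theorem}

Once the $\kappa_i$ are known, exact continuous refinement is an LP over $\X$ with one extra variable and $n$ extra constraints. The same $\kappa_i$ serve every threshold. For a cube and large $\eta$, this replaces $2^d$ polyhedral pieces by $2d$ inequalities. The last assertion shows that the upper bounds on $\Rp$ and $\rho_\eta(\hat v)$ in \eqref{eq:old} cannot be improved in general.

\subsection{Finite-Sample Validity and Recalibration}

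Membership in the SPO+ set is sufficient for a certificate to hold, but it is not necessary. For $F\in\{\rho,B\}$, define
\[
s_F(c,\hat c):=\inf\{\eta\ge0:\Reg(x,c)\le F_\eta(x)\text{ for all }x\in\X\},
\]
and let $\eta^F_\alpha$ be the conformal threshold of this score.

\begin{theorem}[Validity at a smaller threshold]
\label{thm:valid}
Suppose that the calibration and test observations are exchangeable and independent of the training data, and that nominal optimizers are almost surely unique. For $F\in\{\rho,B\}$, we have $\eta^F_\alpha\le\eta_\alpha$ on every calibration sample. With $F$ evaluated at the test prediction,
\begin{equation}
\mathbb P\bigl\{\Reg(x,c_{\mathrm{test}})\le F_{\eta^F_\alpha}(x)\le F_{\eta_\alpha}(x)\text{ for all }x\in\X\bigr\}\ge1-\alpha.
\label{eq:valid}
\end{equation}
In particular, at $\eta=\eta_\alpha$, the bounds $\Reg(x^{\mathrm{cont}},c_{\mathrm{test}})\le\Psi_k(\eta_\alpha,\Gamma)$ and $\Reg(x^\sharp,c_{\mathrm{test}})\le C$ hold together with probability at least $1-\alpha$.
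\end{theorem}

The score $s_B$ can be approximated by bisection. Each step solves \eqref{eq:socp} with the affine function $\Reg(\cdot,c)$ subtracted from the objective, or an LP in the two-level case. The proof applies to any measurable score between $s_F$ and $s_{\mathrm{SPO+}}$, so a bisection on $[0,s_{\mathrm{SPO+}}]$ may stop after a fixed number of steps and return its upper endpoint.

\section{Worked Examples}

Three exact calculations establish the sharpness claims and show how large the improvements can be.

\subsection{Equality in the Upper Bound}
\label{sec:simplex}

Let $\X=\{(x_0,\ldots,x_k)\ge0:\sum_jx_j=1\}$ and $\hat c=(0,\Gamma,\ldots,\Gamma)$. Put $\gamma=2\Gamma/\eta<1$ and $t=1-x_0$. Since $\min_{j\ge1}x_j\le t/k$, formula \eqref{eq:two} gives
\[
\rho_\eta(x)/\eta\ge\max\{(1+\gamma)t,\ 1-\gamma-(1/k-\gamma)t\}.
\]
If $\gamma\ge1/k$, the second term is at least $1-\gamma$. Otherwise the first term increases in $t$ and the second decreases. They meet at $t=k(1-\gamma)/(k+1)$, with value $k(1-\gamma^2)/(k+1)$. In both cases $\Rc\ge\Psi_k(\eta,\Gamma)$.

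\subsection{The Factor Three and the Slack in the Margin Bound}
\label{sec:quad}

For $0<\varepsilon\le1/4$, take $\eta=1$, $2\hat c=(1,1)$, and the quadrilateral with vertices
\[
\hat v=(\varepsilon,0),\quad v_1=(0,\varepsilon+\varepsilon^2),\quad v_2=(1+2\varepsilon,0),\quad v_3=(0,1/\varepsilon).
\]
The values of $D$ are $0$, $\varepsilon^2$, $1+\varepsilon$, and $1/\varepsilon-\varepsilon$, so only $\hat v$ and $v_1$ occur in scenarios. Checking \eqref{eq:scenario} at the four vertices shows that $(v_1,\,2x_1/(1+2\varepsilon))$ is a scenario. Hence $\rho_1(\hat v)\ge2\varepsilon/(1+2\varepsilon)$.

For a scenario $(\hat v,r)$, extend $r$ affinely to the plane. The relations $r(\hat v)=0\le r(v_2)$ force $r(0)\le0$. As $v_1=\varepsilon^2(1+\varepsilon)v_3$ and $r(v_3)\le1+1/\varepsilon$, we get $r(v_1)\le\varepsilon(1+\varepsilon)^2$. Consequently,
\[
\rho_1\bigl(\tfrac13\hat v+\tfrac23v_1\bigr)
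\le\max\bigl\{\tfrac13\rho_1(\hat v),\ \tfrac23\varepsilon(1+\varepsilon)^2\bigr\}
\le\tfrac13(1+2\varepsilon)(1+\varepsilon)^2\rho_1(\hat v).
\]
Letting $\varepsilon\to0$ shows that $1/3$ is best possible. Also $\Rc\le\rho_1(v_1)\le\varepsilon(1+\varepsilon)^2$. Theorem~\ref{thm:poly} therefore certifies $C\le2\varepsilon(1+\varepsilon)^2$, while the margin bound in \eqref{eq:old} equals $1-\varepsilon^2$.

\subsection{The Gain from Recalibration}

Let $\X$ be the probability simplex in $\mathbb R^3$ and $\hat c=(0,\frac12,1)$, so that $D(x)=x_2+2x_3$ and $2\Gamma=1$. Costs are drawn independently and uniformly from $c^\pm=\hat c\pm(0,0,1+\varepsilon)$. Thus the prediction is unbiased. The SPO+ scores of $c^+$ and $c^-$ are $\varepsilon$ and $2+\varepsilon$. Averaging the first two terms in \eqref{eq:two} gives
\[
\rho_\eta(x)\ge D(x)+(\eta-1)/2.
\]
For $\alpha<1/2$, we have $\eta_\alpha=2+\varepsilon$ with probability tending to one as $N\to\infty$, and then $\Rc>1/2$. On the other hand,
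\[
\Reg(x,c^-)=x_2/2+\varepsilon(1-x_3)\le D(x)+\varepsilon\le\rho_{1+2\varepsilon}(x).
\]
Hence $\eta^\rho_\alpha\le1+2\varepsilon$ on every sample, and the recalibrated certificate is at most $2\varepsilon$.

\section{Conclusion}

We found the sharp margin certificate for continuous refinement over SPO+ sets and showed that refinement lowers worst-case regret by at most a factor $3$. A conic program and an LP replace vertex enumeration and certify within a factor $d$, which is essentially optimal unless $\mathrm P=\mathrm{NP}$. On two-level polytopes the refinement is exact, and recalibration lowers the threshold without losing validity.

Our results concern the unrestricted SPO+ set. If it is intersected with a known cost support, all certificates remain valid, but the lower bounds, approximation ratios, and exactness need not persist. We leave open whether $\Psi_k$ can be attained in polynomial time when $k<d$, and whether a decision with approximation ratio below $3$ can always be found efficiently.

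\appendix
\section{Proofs}

\paragraph{Centering and the sharp certificate.}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Each admissible pair $(y,q)$ defines a compact convex subset of $K$ through \eqref{eq:center}. By Helly's theorem, it suffices to satisfy any $k+1$ pairs $(y_j,q_j)$, $0\le j\le k$, with repetitions allowed. By the minimax theorem, it then suffices to show, for each probability vector $p\in\mathbb R^{k+1}$, that
\[
\min_{x\in K}\sum_jp_j\bigl[1-q_j(x)+a(x)-a(y_j)\bigr]\le\psi.
\]
Set
\[
\theta:=\max_K\Bigl(\sum_jp_jq_j-a\Bigr),\qquad g:=\theta+a,\qquad S:=\sum_jp_jg(y_j).
\]
Then $g\ge\sum_jp_jq_j$ on $K$, and the minimum above equals $1-S$. With $\theta_0:=(1-k\gamma)/(k+1)$, the goal becomes
\begin{equation}
S\ge1-\psi=\max\Bigl\{\gamma,\frac{1+k\gamma^2}{k+1}\Bigr\}=\gamma+(1-\gamma)(\theta_0)_+.
\label{eq:goal}
\end{equation}

\emph{The case $\theta\ge\theta_0$.}
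Let $\pi$ be the total weight of the indices with $y_j=\hat v$. Evaluating at $\hat v$ gives $\theta=g(\hat v)\ge\pi\ge0$, for any $p$. Therefore
\[
S\ge\theta+\gamma(1-\pi)\ge\gamma+(1-\gamma)\theta,
\]
which proves \eqref{eq:goal} when $\theta\ge\theta_0$.

\emph{The case $0\le\theta<\theta_0$.}
We construct a probability vector $p'\in\mathbb R^{k+1}$ with
\begin{equation}
S\ge\|p'\|_2^2,\qquad \min_jp'_j\le\theta.
\label{eq:pprime}
\end{equation}
This is enough. Indeed, $t:=\min_jp'_j$ satisfies $\frac1{k+1}-t\ge\frac{k\gamma}{k+1}$, so Cauchy--Schwarz gives
\[
\|p'\|_2^2\ge t^2+\frac{(1-t)^2}{k}
=\frac1{k+1}+\frac{k+1}{k}\Bigl(\frac1{k+1}-t\Bigr)^2
\ge\frac{1+k\gamma^2}{k+1}=\gamma+(1-\gamma)\theta_0.
\]

Put $\sigma_j:=g(y_j)-p_j$, which is nonnegative because $g\ge p_jq_j$. Then
\begin{equation}
S=\|p\|_2^2+\sum_jp_j\sigma_j.
\label{eq:S}
\end{equation}
If $\min_jp_j\le\theta$, take $p'=p$. Assume from now on that $p_j>\theta$ for all $j$.

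The $k+2$ indexed points $\hat v,y_0,\ldots,y_k$ are affinely dependent. Choose a dependence in which the coefficient of $\hat v$ is nonnegative, and separate its positive and negative terms. This gives disjoint sets $I,J\subseteq\{0,\ldots,k\}$, with $J\ne\varnothing$, and a point
\[
z=(1-\omega)\hat v+\sum_{i\in I}\xi_iy_i=\sum_{j\in J}\beta_jy_j\in K,
\]
where $\xi_i,\beta_j>0$, $\sum_J\beta_j=1$, and $\omega=\sum_I\xi_i\le1$. Nonnegativity of the functions $q_j$ gives $q_i(z)\ge\xi_i$ for $i\in I$ and $q_j(z)\ge\beta_j$ for $j\in J$. Hence
\[
g(z)\ge\sum_I\xi_ip_i+\sum_J\beta_jp_j.
\]
Since $g$ is affine, we also have
\[
g(z)=\sum_J\beta_j(p_j+\sigma_j)=(1-\omega)\theta+\sum_I\xi_i(p_i+\sigma_i).
\]
Comparing these relations and using $\theta\ge0$ yields
\begin{equation}
\sum_J\beta_j\sigma_j\ge\sum_I\xi_ip_i,
\qquad
\sum_I\xi_i\sigma_i\ge\sum_J\beta_j(p_j-\theta)>0.
\label{eq:radon}
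\end{equation}
In particular, $I\ne\varnothing$ and $\omega>0$.

Let $w:=\min_I(p_i-\theta)$ and $w':=\min_J(p_j-\theta)$. Because $\beta_j\le1$ and $\xi_i\le\omega$, inequalities \eqref{eq:radon} imply $\sum_J\sigma_j\ge\omega w$ and $\sum_I\sigma_i\ge w'/\omega$. Thus
\[
\sum_jp_j\sigma_j\ge w\sum_I\sigma_i+w'\sum_J\sigma_j\ge ww'(\omega^{-1}+\omega)\ge2ww'.
\]
The vector $p$ has an entry $\theta+w$ indexed by $I$ and an entry $\theta+w'$ indexed by $J$. Form $p'$ by replacing them with $\theta$ and $\theta+w+w'$. This preserves the sum and raises the squared norm by exactly $2ww'$. Now \eqref{eq:S} gives \eqref{eq:pprime}.
\end{proof}

The following observation supplies the lower bounds in Theorems~\ref{thm:sharp} and~\ref{thm:two}.

\begin{lemma}[Generating scenarios]
\label{lem:generate}
Let $q$ be affine and nonnegative on $\X$. If some vertex $y$ minimizing $D-q$ satisfies $q(y)\le\eta$, then
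\[
\rho_\eta(x)\ge(D-q)(x)-(D-q)(z)\qquad\text{for all }x,z\in\X.
\]
\end{lemma}

\begin{proof}
Let $r:=(D-q)-(D-q)(y)$. Then $r\ge0$, $r(y)=0$, and $r\le q(y)+D-D(y)\le\eta+D-D(y)$. So $(y,r)$ is a scenario. Apply \eqref{eq:rep} and $(D-q)(y)\le(D-q)(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the lower bound, choose a scenario $(v,r)$ with $r(\hat v)=\rho_\eta(\hat v)$, and let $y$ be a vertex minimizing $D-r/2$. Comparison with $\hat v$ gives $D(y)\le r(y)/2$. By \eqref{eq:scenario},
\[
r(y)\le\eta+D(y)\le\eta+r(y)/2,
\]
so $r(y)/2\le\eta$. Lemma~\ref{lem:generate}, with $q=r/2$ and $z=\hat v$, now shows that every $x\in\X$ satisfies
\[
\rho_\eta(x)\ge D(x)-\tfrac12r(x)+\tfrac12r(\hat v)\ge-\tfrac12\rho_\eta(x)+\tfrac12\rho_\eta(\hat v).
\]
Hence $3\rho_\eta(x)\ge\rho_\eta(\hat v)$.

For the upper bound, the case $\eta\le2\Gamma$ follows from \eqref{eq:old}. Otherwise $K:=\operatorname{conv}\{v\in\V:D(v)<\eta\}$ contains $\hat v$ and has dimension $k\ge1$. A scenario $(v,r)$ with $D(v)=\eta$ satisfies $0\le r\le D$, so $(\hat v,r)$ is also a scenario. It is therefore enough to consider scenarios with $v\in K$.

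Let $x$ be given by Lemma~\ref{lem:center} with $a=D/\eta$ and $\gamma=2\Gamma/\eta$. For a scenario $(v,r)$ with $v\in K$, the function $q:=(\eta+D-D(v)-r)/\eta$ is nonnegative and has $q(v)=1$. Moreover, $v=\hat v$ or $a(v)\ge\gamma$. Thus
\[
r(x)=\eta\bigl[1-q(x)+a(x)-a(v)\bigr]\le\eta\psi=\Psi_k(\eta,\Gamma).
\]
The last two inequalities in \eqref{eq:new} follow from \eqref{eq:psi}. Sharpness is shown in Sections~\ref{sec:simplex} and~\ref{sec:quad}. The former uses Theorem~\ref{thm:two}, whose proof does not use the present theorem.
\end{proof}

\paragraph{Compact certificates and polynomial-time refinement.}

\begin{proof}[Proof of Proposition~\ref{prop:conic}]
Since $\X$ is bounded, no nonzero $h\ge0$ satisfies $Ah=0$. As $d\ge1$, it follows that $0\notin\X$.

Fix $x\in\X$ and a scenario $(v,r)$. The affine function $q:=\eta+D-D(v)-r$ is nonnegative on $\X$, and $q(v)=\eta$. Let $w:=\min\{x_i/v_i:v_i>0\}$. If $w\ge1$, then $x-v\ge0$, which forces $x=v$ and $w=1$. If $w<1$, then $x=wv+(1-w)z$ with $z:=(x-wv)/(1-w)\in\X$. In both cases $q(x)\ge w\eta$, that is, $r(x)\le\eta(1-w)+D(x)-D(v)$. Therefore
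\begin{equation}
\rho_\eta(x)\le\max_{v\in\V,\ i:\,v_i>0}\Bigl\{\eta\Bigl(1-\frac{x_i}{v_i}\Bigr)+D(x)-D(v)\Bigr\}\le B_\eta(x),
\label{eq:vertex}
\end{equation}
where the second inequality holds because each such pair $(i,v)$ lies in $\mathcal P$.

If $\eta=0$, then $B_0(\hat v)=0$. If $\eta>0$, apply Lemma~\ref{lem:center} with $K=\X$, $a=D/\eta$, and $\gamma=\min\{1,2\Gamma/\eta\}$. Each $(i,y)\in\mathcal P$ gives an admissible pair with $q(x)=x_i/y_i$. Hence $\min_\X B_\eta\le\Psi_d(\eta,\Gamma)$.

Finally, for $x\in\X$ and $y\in Y_i$,
\[
-\eta x_i/y_i=\min_{\lambda_i\ge0}\bigl\{\lambda_iy_i-2\sqrt{\eta\lambda_ix_i}\bigr\},
\]
with a minimizer in $[0,\eta x_i/\ell_i^2]$. The expression in braces is convex in $\lambda_i$ and affine in $y$. For nonempty $Y_i$, the minimax theorem gives
\[
\max_{y\in Y_i}\{-\eta x_i/y_i-D(y)\}
=\min_{\lambda_i\ge0}\Bigl\{\max_{y\in Y_i}\bigl[\lambda_iy_i-D(y)\bigr]-2\sqrt{\eta\lambda_ix_i}\Bigr\}.
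\]
Introducing $s_i$ for the square root yields \eqref{eq:socp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
If $\delta_i\le\eta$, choose a vertex $v$ with $v_i=0$ and $D(v)=\delta_i$. By the definition of $\mu_i$, the pair $(v,\,x\mapsto\mu_ix_i)$ is a scenario. Otherwise $\mu_i=0$. This proves the first inequality, which implies the third.

For the second, fix a scenario $(v,r)$. Since $v$ minimizes $r$ and $r(v)=0$, LP duality provides reduced costs $\nu\ge0$ such that $r(x)=\sum_i\nu_ix_i$ on $\X$, with $\nu_i=0$ whenever $v_i>0$. The affine functions on $\X$ that vanish at $v$ form a vector space of dimension $d$. By Carath\'eodory's theorem for cones, we may assume that at most $d$ of the $\nu_i$ are positive.

For each such $i$, we have $v_i=0$, and hence $\delta_i\le D(v)\le\eta$. Moreover, for all $y\in\X$,
\[
\nu_iy_i\le r(y)\le\eta-D(v)+D(y)\le\eta-\delta_i+D(y).
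\]
Thus $\nu_i\le\mu_i$, and $r(x)\le T_\eta(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Linear programming computes $d$, $\hat v$, all $\delta_i$ and $\mu_i$, and, by \eqref{eq:gamma}, the rational number $\Psi_d:=\Psi_d(\eta,\Gamma)$. It also computes a minimizer $x^T$ of $T_\eta$. Proposition~\ref{prop:linear} gives
\[
\rho_\eta(x^T)\le T_\eta(x^T)\le T_\eta(x^{\mathrm{cont}})\le d\Rc.
\]
It remains to compute $x^B\in\X$ with $\rho_\eta(x^B)\le\Psi_d$. The algorithm then returns whichever of $(x^T,T_\eta(x^T))$ and $(x^B,\Psi_d)$ has the smaller certificate.

\emph{Approximate minimization.}
Take the $\ell_i$ of polynomial bit length. For fixed $x\in\X$, evaluating \eqref{eq:B} amounts to at most $n$ explicit terms and at most $n$ concave maximizations over the rational polytopes $Y_i$. All diameters and Lipschitz constants have polynomial bit length. The ellipsoid method therefore solves each maximization to additive error $\varepsilon'$ in time polynomial in the input size and $\log(1/\varepsilon')$ \citep[Chapter~4]{gls}. A nearly maximizing pair $(i,y)$ gives an affine minorant of $B_\eta$ that is within $\varepsilon'$ of $B_\eta$ at $x$.

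Together with the constraints of $\X$, this is a weak separation oracle for the truncated epigraph of $B_\eta$. Apply the ellipsoid method again, in the affine hull of $\X$. By Proposition~\ref{prop:conic}, it finds a rational $\tilde x\in\X$ with $B_\eta(\tilde x)\le\Psi_d+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.

\emph{Removing the error.}
We use the standard rounding technique of \citet[Chapter~6]{gls}. Consider the system consisting of $Ax\le b$, $-Ax\le-b$, $-x\le0$, and
\[
\eta(1-x_i/v_i)+D(x)-D(v)\le\Psi_d\qquad(v\in\V,\ v_i>0).
\]
The point $\tilde x$ violates each inequality by at most $\varepsilon$. Without listing the system, Cramer's rule gives an integer $L$ of polynomial bit length with the following property. After multiplication by some integer in $[1,L]$, each inequality reads $h^\top x\le h_0$, with $h$ and $h_0$ integral and $\|h\|_\infty\le L$.

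Set $\tau:=1/(3nL)$ and $\varepsilon:=2^{-n^2}\tau^n/(3L)$. Simultaneous Diophantine approximation \citep[Proposition~1.39]{lll} finds, in polynomial time, a vector $P\in\mathbb Z^n$ and an integer $1\le Q\le2^{n^2}\tau^{-n}$ with $\|Q\tilde x-P\|_\infty\le\tau$. For each inequality of the system,
\[
h^\top P-Qh_0\le nL\tau+QL\varepsilon\le\tfrac23.
\]
The left side is an integer, so it is nonpositive. Thus $x^B:=P/Q$ satisfies the whole system. In particular $x^B\in\X$, and \eqref{eq:vertex} gives $\rho_\eta(x^B)\le\Psi_d$.
\end{proof}

\paragraph{Hardness of certification.}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For every fixed $\varepsilon'\in(0,1)$, it is NP-hard to approximate the independence number of a $t$-node graph within a factor $t^{1-\varepsilon'}$ \citep{zuck}. Let $G$ have $t$ nodes and independence number $\iota$. Add $t+3$ new nodes, each adjacent to all other nodes. The resulting graph $H$ has $d=2t+3$ nodes and independence number $\iota$. Define
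\[
\X:=\{x\in[0,3d]^d:x_i+x_j\ge1\text{ for every edge }ij\text{ of }H\},\qquad 2\hat c:=\mathbf 1,\qquad\eta:=d.
\]
This polytope has dimension $d$.

Partition the nodes of $H$ into $t$ edges, each joining an old and a new node, and one triangle of new nodes. The constraints on these parts give $\mathbf 1^\top x\ge t+3/2=d/2$. Equality forces the three triangle coordinates to equal $1/2$. Every other node is adjacent to the triangle, so equality forces $x=\frac12\mathbf 1$. Hence $\hat v=\frac12\mathbf 1$ is the unique nominal optimizer, and $D(x)=\mathbf 1^\top x-d/2$.

Let $S$ be a maximum independent set and $v:=\mathbf 1-\mathbf 1_S\in\X$. Every node outside $S$ has a neighbor in $S$, so the tight constraints determine $v$, and $v$ is a vertex. The function $r(x):=\sum_{i\in S}x_i$ vanishes at $v$ and satisfies
\[
0\le r(x)\le\mathbf 1^\top x\le\eta+\mathbf 1^\top(x-v).
\]
Thus $(v,r)$ is a scenario, and $\rho_\eta(\hat v)\ge\iota/2$.

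Conversely, let $(v,r)$ be any scenario, and write $r(x)=c^\top(x-v)$. From $D(v)\le d$ we get $v_i\le3d/2$, so $v+de_i\in\X$. Applying \eqref{eq:scenario} at this point gives $0\le c_i\le2$. The set $\{i:v_i<1/2\}$ is independent, so
\[
r(\hat v)=\sum_ic_i\bigl(\tfrac12-v_i\bigr)\le|\{i:v_i<1/2\}|\le\iota.
\]

Combining these bounds with Theorem~\ref{thm:sharp} yields
\[
\iota/6\le\Rc\le\Rp\le\rho_\eta(\hat v)\le\iota.
\]
A $d^{1-\varepsilon}$-approximation of any of the three values would approximate $\iota$ within $6(2t+3)^{1-\varepsilon}$. For large $t$ this is at most $t^{1-\varepsilon/2}$, which would imply $\mathrm P=\mathrm{NP}$.
\end{proof}

\paragraph{Two-level polytopes and recalibration.}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $\ell_i=u_i$. Every $(i,y)\in\mathcal P$ then has $y_i=u_i$ and $D(y)\ge\kappa_i$, so $B_\eta(x)$ is at most the right side of \eqref{eq:two}. By Proposition~\ref{prop:conic}, the same is true of $\rho_\eta(x)$.

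For the reverse inequality, fix $i$ and let $q(x):=\eta x_i/u_i$, which lies in $[0,\eta]$ on $\X$. Lemma~\ref{lem:generate}, with $z$ attaining $\kappa_i$, gives
\[
\rho_\eta(x)\ge D(x)-\eta x_i/u_i-\kappa_i+\eta.
\]
This proves \eqref{eq:two} and $B_\eta=\rho_\eta$.

At $x=\hat v$, indices with $\hat v_i=u_i$ contribute zero, and the other indices contribute $\eta-\kappa_i$. Supports of vertices are incomparable, so $\min\{\kappa_i:\hat v_i=0\}=2\Gamma$. Hence $\rho_\eta(\hat v)=(\eta-2\Gamma)_+$. Any other vertex $v$ has an index with $v_i=0$ and $\hat v_i=u_i$. For that index $\kappa_i=0$, so $\rho_\eta(v)\ge D(v)+\eta>\rho_\eta(\hat v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We first check that $F_\eta(x)$ is nondecreasing and right-continuous in $\eta$. For $F=\rho$, monotonicity follows from \eqref{eq:scenario}. If $\eta_j\downarrow\eta$, choose scenarios $(v_j,r_j)$ attaining $\rho_{\eta_j}(x)$. The $r_j$ are uniformly bounded on $\X$, so along a subsequence $v_j$ is constant and $r_j$ converges. The limit is a scenario at level $\eta$, which proves right-continuity.

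For $F=B$, continuity follows from compactness of $\mathcal P$. Lemma~\ref{lem:generate} with $q=0$ gives $B_\eta\ge\rho_\eta\ge D$. Terms of \eqref{eq:B} with $x_i>y_i$ are at most $D(x)$. Thus $B_\eta(x)$ is the maximum of $D(x)$ and the terms with $x_i\le y_i$, all of which are nondecreasing in $\eta$.

Consequently, $s_F(c,\hat c)\le\eta$ implies $\Reg(\cdot,c)\le F_\eta$ on $\X$. At $\eta=s_{\mathrm{SPO+}}(c,\hat c)$, the definition of $\rho_\eta$ gives $\Reg(\cdot,c)\le\rho_\eta\le F_\eta$. Hence $s_F\le s_{\mathrm{SPO+}}$, and the order statistics satisfy $\eta^F_\alpha\le\eta_\alpha$.

The score $s_F$ is semialgebraic in $(c,\hat c)$ and therefore measurable. Conditional on the training data, its calibration and test values are exchangeable. The split-conformal rank argument \citep{vgs} gives
\[
\mathbb P\{s_F(c_{\mathrm{test}},\hat c_{\mathrm{test}})\le\eta^F_\alpha\}\ge1-\alpha,
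\]
which proves \eqref{eq:valid}. The final assertion follows by taking $F=\rho$ and applying Theorems~\ref{thm:sharp} and~\ref{thm:poly} on this event.
\end{proof}

\end{document}
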